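\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cl}{\overline}
\newcommand{\e}{\epsilon}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\cross}{\operatorname{cross}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Bzero}{{\bf (B0)}}
\newcommand{\Bone}{{\bf (B1)}}
\newcommand{\Btwo}{{\bf (B2)}}
\newcommand{\Bthree}{{\bf (B3)}}
\newcommand{\Aw}{{\bf (A3w)}}
\newcommand{\Dir}{{\bf (D)}}

\begin{document}

\title{When must a multidimensional monopolist exclude customers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

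\begin{abstract}
A monopolist screens agents whose types, like her products, have $n\ge2$ dimensions, and whose preference $b(x,y)$ is smooth, bi-twisted and bi-convex. Figalli, Kim and McCann showed that she prices a positive fraction of a strictly convex population out of the market if $b$ is non-negatively cross-curved and her cost is $b^*$-convex. They conjectured that this curvature condition is needed for exclusion to be robust. We show that it is not, and determine what replaces it.

For positive Lipschitz densities, and losses which are convex in marginal utility, exclusion is governed by a number $k_*\ge0$ depending on $b$ and the null product. It occurs whenever the boundary of the population has curvature above $k_*$, in coordinates adapted to the null product. For each $0<k<k_*$, there is an open set of such markets with boundary curvature above $k$ in which nobody is excluded. For $b^*$-convex costs, Ma, Trudinger and Wang's condition (A3w) can replace non-negative cross-curvature in every dimension. When $n=2$ it is also necessary, if exclusion is to hold for all null products and all uniformly convex populations. For such populations a single positively curved direction, in an averaged sense, forces exclusion without convexity of the cost, and gives a lower bound on the excluded volume with the sharp exponent $3$. Finally, an explicit example shows that the theorem of Figalli, Kim and McCann becomes false if its curvature hypothesis is simply deleted.
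\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A seller who cannot observe the tastes of her customers must leave some surplus to those who value her goods most. One way to reduce this rent is to stop serving those who value them least. When tastes are described by one parameter she need not do so: if even the lowest type is profitable enough, she serves everybody. Armstrong \cite{Armstrong} found that matters change with two or more parameters. Suppose the set of types is strictly convex and everybody participates. Raising all prices by $\e$ then gains an amount of order $\e$, while in his model it drives away only $o(\e)$ customers. Some exclusion is therefore always desirable. The excluded region is the first of the bunches in Rochet and Chon\'e's description of the optimum for bilinear preferences \cite{RC}.

Figalli, Kim and McCann \cite{FKM} studied general preferences $b(x,y)$ of agent $x$ for product $y$. They proved that the attainable utilities form a convex set exactly when $b$ is non-negatively cross-curved, a condition called \Bthree. Under this condition, and for $b^*$-convex costs, they extended Armstrong's theorem. In their concluding section they conjectured that \Bthree\ is necessary as well as sufficient for the robustness of exclusion and of the other bunching phenomena. The bilinear preference lies on the boundary of \Bthree, so the conjecture bears on how far the standard model can be trusted.

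Later work on the structure of the optimum has largely stayed within \Bthree. McCann, Rankin and Zhang proved interior $C^{1,1}$ regularity under it \cite{MRZ1}, and refined the exclusion theorem for bilinear preferences on domains with facets \cite{MRZ2}. In the bilinear model, O'Brien bounded the excluded volume from above and showed that it tends to zero as demand grows \cite{OBrien}. Pass treated type and product spaces of unequal dimension \cite{Pass}. In a different direction, Barelli, Basov, Bugarin and King \cite{BBBK} argued that exclusion is generic in a broad class of screening models. On that view full participation requires a coincidence, such as an indifference surface which happens to run along the boundary of the type space.

This article addresses the part of the conjecture which concerns exclusion. Condition \Bthree\ turns out to be more than is needed. For losses convex in marginal utility, what matters is a comparison between two curvatures: that of the boundary of the population, and that of the surfaces on which agents are indifferent between a product and the outside option. When the first is larger we bound the excluded volume from below (Theorem~\ref{T:lower}). When the second is larger we construct smooth, uniformly convex populations in which every agent is served (Theorem~\ref{T:full}). This persists under all small perturbations of the preference, cost, density and domain, so exclusion is not generic among the markets considered here. For $b^*$-convex costs we replace \Bthree\ by the weaker condition \Aw\ from the regularity theory of optimal transportation (Theorem~\ref{T:A3w}), and show that some curvature hypothesis must remain (Theorem~\ref{T:kink}).

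Once \Bthree\ fails, the principal no longer faces a convex program. None of our arguments requires uniqueness or regularity of her optimum, and our conclusions apply to every optimal menu.

\section{Hypotheses: preferences, costs and populations}

Let $n\ge2$, and let $X,Y\subset\R^n$ be bounded open sets of agents and products. Throughout we make the three standing assumptions of \cite{FKM}:

\smallskip\noindent
\Bzero\ $b\in C^4(\cl X\times\cl Y)$;\\
\Bone\ the maps $y\mapsto D_xb(x,y)$ and $x\mapsto D_yb(x,y)$ are diffeomorphisms of $\cl Y$ and $\cl X$ onto their images, for all $x\in\cl X$ and $y\in \cl Y$;\\
\Btwo\ the images $D_xb(x,Y)$ and $D_yb(X,y)$ are convex.
\smallskip

One product $y_\emptyset\in\cl Y$, the null product, must be sold at cost. We translate $Y$ so that $y_\emptyset=0$. As in \cite{FKM}, we label agents by their marginal valuation of this product and measure utility relative to it:
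\[
p:=D_yb(x,0)\in P:=D_yb(X,0),\qquad h_y(p):=b(x,y)-b(x,0).
\]
The set $P$ is convex. Unless otherwise stated, the derivative $D$, volumes and curvatures refer to the variable $p$. The set $Y_p:=\{Dh_y(p)\mid y\in Y\}$ is convex, and each $q\in\cl Y_p$ is the marginal utility $Dh_y(p)$ of exactly one product $y=y(p,q)$. Put
\[
A(p,q):=D^2h_y(p)\big|_{y=y(p,q)},\qquad
\cross(p,q)[\xi,\nu]:=\sum_{i,j}\nu_i\nu_j\,\frac{\partial^2A}{\partial q_i\partial q_j}(p,q)[\xi,\xi].
\]
This is the cross-curvature of \cite{MTW,KM}. Changing the coordinates on $X$ or the null product alters $A$ only by terms affine in $q$. So $\cross$ is intrinsic, provided $\xi$ is read as a vector and $\nu$ as a covector. We consider three conditions on it.

\smallskip\noindent
\Bthree\ $\cross[\xi,\nu]\ge0$ for all $\xi,\nu$.\\
\Aw\ $\cross[\xi,\nu]\ge0$ whenever $\xi\cdot\nu=0$.\\
\Dir\ (one positive direction) For each $p\in\cl P$, unit vector $\nu$, and $s,t\ge0$ with $t\nu,-s\nu\in\cl Y_p$, there exists $\xi\perp\nu$ such that
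\begin{equation}\label{average}
\iint_{\lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1}
\cross\big(p,(\lambda_1t-\lambda_2s)\nu\big)[\xi,\nu]\,d\lambda_1d\lambda_2>0 .
\end{equation}

Since $h_0=0$ and $D_yh_y(p)|_{y=0}=p$, both $A$ and $D_qA$ vanish at $q=0$. Hence
\begin{equation}\label{K}
A(p,t\nu)=t^2K(p,\nu,t),\qquad
K(p,\nu,t)[\xi,\xi]:=\int_0^1(1-\lambda)\cross(p,\lambda t\nu)[\xi,\nu]\,d\lambda .
\end{equation}

A \emph{cost} is a bounded lower semicontinuous function $c:\cl Y\to\R$, normalized by $c(0)=0$. It is \emph{$b^*$-convex} if it is a supremum of functions $y\mapsto b(x,y)-\text{const}$ with $x\in\cl X$. In that case compactness gives $p_0\in\cl P$ with
\begin{equation}\label{zero type}
c(y)\ge h_y(p_0)\qquad\text{for all }y\in\cl Y .
\end{equation}

A \emph{population} is a probability measure $d\mu=f\,dp$ on a convex open set $\Omega\subset P$. The setting of \cite{FKM} is $\Omega=P$. Allowing $\Omega\ne P$ admits markets in which the cost is $b^*$-convex and yet every type in $\cl\Omega$ gains from trade. We call $\Omega$ \emph{$R$-convex} if $\cl\Omega$ is an intersection of closed balls of radius $R$. By Blaschke's rolling theorem this holds when $\partial\Omega$ is $C^2$ with principal curvatures at least $1/R$. A population is \emph{regular} if $\partial\Omega$ is $C^2$ with positive principal curvatures, and $f$ is positive and Lipschitz on $\cl\Omega$.

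\begin{remark}[Origins of the conditions]
Condition \Aw\ is Trudinger and Wang's weak form \cite{TW} of the hypothesis of \cite{MTW}. Loeper \cite{Loeper} showed it to be necessary for continuity of optimal maps. Its strengthening \Bthree\ is due to Kim and McCann \cite{KM}. Both constrain every direction $\xi\perp\nu$, whereas \Dir\ constrains only one.
\end{remark}

\section{Results concerning exclusion}

The principal posts a \emph{menu}, that is, a lower semicontinuous $v:\cl Y\to\R\cup\{+\infty\}$ with $v(0)=0$. Agent $p$ obtains the utility
\[
u(p)=\max_{y\in\cl Y}\,\{h_y(p)-v(y)\}\ge0 .
\]
This function is Lipschitz and semiconvex. Where it is differentiable, the agent's only best response is $y(p,Du(p))$. An \emph{optimal} menu minimizes the principal's loss
\begin{equation}\label{loss}
L(u)=\int_\Omega\big[a(p,Du)+u\big]f\,dp,\qquad a(p,q):=c(y(p,q))-h_{y(p,q)}(p).
\end{equation}
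Optimal menus exist (\cite{Carlier}; see Lemma~\ref{L:variations}). Up to a null set, the agents who choose the null product are those in the \emph{excluded set}
\[
Z:=\{p\in\Omega\mid u(p)=0\}.
\]
We say \emph{exclusion holds} if $\mu(Z)>0$ for every optimal menu. We say the \emph{Lagrangian is convex} if $a(p,\cdot)$ is convex for each $p\in\Omega$. This follows from \Bthree\ and $b^*$-convexity of $c$ \cite[\S4]{FKM}. It also holds for all $C^4$-small perturbations of $b=x\cdot y$ when $c=|y|^2/2$.

\begin{definition}[Critical curvature]
For $p\in\cl P$ and $y\in\cl Y\setminus\{0\}$ let
\[
k(p,y):=\min\Big\{-\frac{D^2h_y(p)[\xi,\xi]}{|Dh_y(p)|}\ \Big|\ |\xi|=1,\ \xi\perp Dh_y(p)\Big\},
\qquad k_*:=\sup_{p,y}k(p,y).
\]
\end{definition}

Suppose $y$ is the only product on sale, at a price which leaves $p$ indifferent. Then $k(p,y)$ is the least principal curvature at $p$ of the set of buyers, with the sign convention that balls are positively curved. Since $|k(p,y)|\le C|y|$ by Lemma~\ref{L:estimates}, we have $0\le k_*<\infty$. By \eqref{K}, each of \Aw\ and \Dir\ implies $k_*=0$.

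\begin{theorem}[Necessary and sufficient conditions for exclusion]\label{T:main}
Assume \Bzero--\Btwo.

{\rm(a)} Let $n\ge2$ and fix the null product. Exclusion holds for all regular populations and all $C^2$ costs with convex Lagrangian if and only if $k_*=0$.

{\rm(b)} Let $n=2$. Exclusion holds for all null products, all regular populations and all $b^*$-convex costs if and only if $b$ satisfies \Aw.
\end{theorem}

Three perturbations of the bilinear preference illustrate the possibilities. In each, $X$ and $Y$ are balls about the origin and $\e>0$ is small, so \Bzero--\Btwo\ hold.

\begin{example}
For $b=x\cdot y+\e(|x|^2|y|^2-2(x\cdot y)^2)$, the cross-curvature on unit vectors is $4\e(1-2(\xi\cdot\nu)^2)+O(\e^2)$. Thus \Bthree\ fails everywhere, but \Aw\ holds. Exclusion holds for every regular population and $b^*$-convex cost, by Theorem~\ref{T:A3w}.
\end{example}

\begin{example}\label{E:saddle}
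Let $b=x\cdot y+\e F(x)|y|^2$, where $F$ is a quadratic form. In the $x$ variables $\cross[\xi,\nu]=(4+O(\e))\,\e F(\xi)|\nu|^2$. So \Bthree\ and \Aw\ each require $F$ to be convex. Condition \Dir\ holds as soon as $F$ has two positive eigenvalues, because every hyperplane meets the plane spanned by their eigenvectors in at least a line. The other $n-2$ eigenvalues may all be negative. By Theorem~\ref{T:lower}, \Aw\ is therefore not necessary for exclusion when $n\ge3$.
\end{example}

\begin{example}
Let $b=x\cdot y-\e|x|^2|y|^2$ and $c=|y|^2/2$, with null product $0$. The efficient product for agent $x$ is $x/(1+2\e|x|^2)$, and $k>0$ everywhere. By Theorem~\ref{T:full} there is a smooth, uniformly convex population with uniform density in which nobody is excluded, and the same is true of all nearby markets.
\end{example}

\section{Mathematical formulation}

We begin with the lower bound. Its only requirement on the size of the cost is that, for some $M\ge1$ and some $p_0\in\R^n$ with $|p_0|\le M$,
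\begin{equation}\label{cost bound}
c(y)\ge p_0\cdot y-M|y|^2\qquad\text{on }\cl Y .
\end{equation}
Every $C^2$ cost and every $b^*$-convex cost satisfies such a bound. The number $M$ controls the gains from trade.

\begin{theorem}[A cubic lower bound for exclusion]\label{T:lower}
Assume \Bzero--\Btwo\ and \eqref{cost bound}. Let $\Omega$ be $R$-convex and $f$ Lipschitz. Suppose that either

{\rm(a)} the Lagrangian is convex and $1/R>k_*$, or

{\rm(b)} condition \Dir\ holds.

\noindent Then there is $C$, depending only on $b$, $y_\emptyset$ and $R$, such that every optimal menu satisfies
\begin{equation}\label{cubic}
|Z|\ge\big(CM\|f\|_{C^{0,1}(\Omega)}\big)^{-3}.
\end{equation}
In particular, exclusion holds if $f>0$ on $\Omega$.
\end{theorem}

\begin{proposition}[Sharpness of the exponent]\label{P:sharp}
For each $n\ge2$ there are a preference satisfying \Bzero--\Btwo\ and \Dir, an $R$-convex $\Omega$ with uniform density, and a constant $C$ with the following property. For every $M\ge1$, some cost satisfying \eqref{cost bound} has $|Z|\le CM^{-3}$ for all optimal menus.
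\end{proposition}

The next result shows that the threshold $k_*$ in Theorem~\ref{T:lower}(a) cannot be lowered for any preference with $k_*>0$.

\begin{theorem}[Robust full participation]\label{T:full}
Assume \Bzero--\Btwo\ and let $0<R<\infty$.

{\rm(a)} Let $c\in C^3(\cl Y)$ and $p_1\in P$. Suppose $y\mapsto h_y(p_1)-c(y)$ has a unique maximizer $y_1$, which lies in $Y\setminus\{0\}$, is non-degenerate, and satisfies $k(p_1,y_1)>1/R$. Let $f_0$ be a positive $C^1$ function near $p_1$. Then every neighbourhood of $p_1$ contains a smooth convex domain $\Omega$, with principal curvatures greater than $1/R$, such that $Z=\emptyset$ for every optimal menu when $f$ is proportional to $f_0|_\Omega$.

This remains true after all sufficiently small perturbations of $b$ in $C^4$ (subject to \Bzero--\Btwo), of $c$ in $C^2$, of $f_0$ in $C^1$, and of $\Omega$ by diffeomorphisms $C^2$-close to the identity.

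{\rm(b)} If $k_*>1/R$, the hypotheses of {\rm(a)} hold for some $p_1$ and some $b^*$-convex cost with $D_q^2a(p,\cdot)>0$ on $\cl Y_p$ for all $p$ near $p_1$.
\end{theorem}

We now return to the hypotheses of \cite{FKM} on the cost and density. Their exclusion theorem assumes \Bthree, a $b^*$-convex cost, $f\in W^{1,1}$, and that $\Omega=P$ has no $(n-1)$-dimensional facets.

\begin{theorem}[Exclusion under the weak Ma--Trudinger--Wang condition]\label{T:A3w}
Assume \Bzero--\Btwo\ and \Aw. Let $c$ be $b^*$-convex and $f\in W^{1,1}(\Omega)$. If $\Omega=P$, or if $\partial\Omega$ has no $(n-1)$-dimensional facets, then for every optimal menu $Z$ is convex and $\mu(Z)>0$.
\end{theorem}

Thus in the original setting \Bthree\ may be weakened to \Aw, and the assumption on facets may be dropped. The curvature hypothesis cannot be dropped as well. Write $x=(x',x_n)$.

\begin{theorem}[Full participation in the original setting]\label{T:kink}
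Let $n\ge2$, let $X=Y$ be the ball of radius $2$ about $y_\emptyset=0$, and let
\[
b(x,y)=x\cdot y-\tfrac\e2|x'|^2y_n^2 .
\]
For all small $\e>0$, \Bzero--\Btwo\ hold, and there are a $b^*$-convex cost and a compactly supported Lipschitz density on $\Omega=P=X$ such that $\mu(Z)=0$ for every optimal menu.
\end{theorem}

\section{Discussion and conclusions}

Armstrong's price increase is profitable unless the agents with zero rent occupy a set of positive volume or of positive area. A surface of zero rent can lie in two places, and our examples realize both.

In Theorem~\ref{T:full} the construction places it on $\partial\Omega$. When the set of buyers of a product is more curved than the population, the principal can use that product to reach a boundary agent without conceding rent to his neighbours along the boundary. By varying the product she can follow the boundary exactly. If the boundary moves, she adjusts her menu and follows it again. This explains why no coincidence in the data is required.

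In Theorem~\ref{T:kink} the surface runs through the population, and the agents on its two sides buy quite different products. A convex Lagrangian makes such a surface harmless to Armstrong's argument. So does \Dir, which involves two products with opposite marginal utilities for this reason. One optimal utility in that example is $|x_n|$, while $k_*=O(\e)$ and $R=2$. Hence the convex Lagrangian in Theorem~\ref{T:lower}(a) cannot be traded for a $b^*$-convex cost.

\begin{remark}[Perturbing a fixed market]
Take a preference satisfying \Aw, a regular population, and a $C^2$ cost with $D^2_qa$ uniformly positive. The bilinear model with quadratic cost is an example. By \eqref{K}, a $C^4$-small change of $b$ within \Bzero--\Btwo\ leaves $k_*$ small. It also keeps the Lagrangian convex and the curvature of the population bounded below. By Theorem~\ref{T:lower}(a), exclusion survives every such perturbation, whatever the sign of its cross-curvature.
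\end{remark}

\begin{remark}[Scope]
The necessity statements in Theorem~\ref{T:main} use populations $\Omega\ne P$. These are uniformly convex as seen from the null product, but the pair $(\Omega,Y)$ is not asserted to satisfy \Btwo. For $\Omega=P$ we prove failure of exclusion only for the preferences of Theorem~\ref{T:kink}. The exponent $3$ is shown to be sharp in case (b) of Theorem~\ref{T:lower}, using non-convex costs; we do not claim this in case (a). We do not treat the borderline $1/R=k_*>0$, nor the part of the conjecture in \cite{FKM} which concerns bunching among participating agents.
\end{remark}

\section{Proofs}

We first record the behaviour of $h_y$ near the null product.

\begin{lemma}[Basic estimates]\label{L:estimates}
There are a constant $C$ and a modulus of continuity $\varpi$ such that, for $p,\bar p\in\cl P$ and $y\in\cl Y$,
\begin{gather*}
|h_y(p)-p\cdot y|+|Dh_y(p)-y|+|D^2h_y(p)|\le C|y|^2,\qquad C^{-1}|y|\le|Dh_y(p)|\le C|y|,\\
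|D^2h_y(p)-D^2h_y(\bar p)|\le\varpi(|p-\bar p|)\,|y|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
By \Bzero--\Btwo\ the maps $y\mapsto Dh_y(p)$ are uniformly bi-Lipschitz, fix $0$, and have convex images. This gives the bounds on $|Dh_y|$. It also shows that $y$ is joined to $0$ in $\cl Y$ by a path of length at most $C|y|$. The function $h_y(p)-p\cdot y$ and its first two $p$-derivatives vanish at $y=0$ together with their $y$-gradients. Their second $y$-derivatives are uniformly continuous. Integrating twice along the path gives the remaining bounds.
\end{proof}

The next lemma collects standard facts. Existence is due to Carlier \cite{Carlier}, and the variation in (ii) is Armstrong's \cite{Armstrong}. Put $U_\tau:=\{p\in\cl\Omega\mid u(p)\le\tau\}$.

\begin{lemma}[Raising prices]\label{L:variations}
Optimal menus exist. For each of them:

{\rm(i)} $v(y)\ge c(y)$ at the product $y$ chosen by $\mu$-almost every agent;

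{\rm(ii)} $\tau\,\mu(u>\tau)\le-\int_{U_\tau}a(p,Du)f\,dp$ for every $\tau>0$.
\end{lemma}

\begin{proof}
Replace a menu $v$ by $\max\{v,c\}$. Almost every agent who paid at least cost keeps his choice, and no other agent now causes a loss. This proves (i).

It also shows that a minimizing sequence may be taken with $v_j\ge c$. The utilities $u_j$ are then uniformly bounded, Lipschitz and semiconvex. A subsequence converges uniformly to some $u\ge0$, with gradients converging almost everywhere, and $L(u)\le\liminf L(u_j)$ by Fatou's lemma. The identity $u_j(p)=\max_y\min_{\bar p}\{h_y(p)-h_y(\bar p)+u_j(\bar p)\}$ passes to the limit. So $u-\min u$ is the utility of the menu $y\mapsto\max_{\cl P}(h_y-u+\min u)$, which is optimal.

For (ii), add $\tau$ to every price except that of the null product. The new utility is $(u-\tau)_+$. Since $a(p,0)=0$,
\[
0\le L((u-\tau)_+)-L(u)=-\int_\Omega\min\{u,\tau\}f\,dp-\int_{U_\tau}a(p,Du)f\,dp .\qedhere
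\]
\end{proof}

As in \cite{Armstrong,FKM}, we combine (ii) with an integration by parts. For $f\in W^{1,1}(\Omega)$ and $p_0\in\R^n$, with $\hat n$ the outer normal,
\begin{equation}\label{parts}
\begin{split}
\int_{U_\tau}(p-p_0)\cdot Du\,f\,dp
={}&\int_\Omega(\tau-u)_+\dv\big((p-p_0)f\big)\,dp\\
&-\int_{\partial\Omega}(\tau-u)_+\,(p-p_0)\cdot\hat n\,f\,d\Hn .
\end{split}
\end{equation}
In those works the sets $U_\tau$ are convex. In Theorem~\ref{T:lower} they need not be, and we use instead the reverse isoperimetric inequality of the appendix.

\begin{proof}[Proof of Theorem \ref{T:lower}]
Lemma~\ref{L:estimates} and \eqref{cost bound} give
\begin{equation}\label{surplus}
-a(p,q)\le(p-p_0)\cdot q+CM|q|^2 .
\end{equation}
In case (a), convexity gives $a(p,q)\ge a(p,\lambda q)/\lambda$ for $0<\lambda<1$. Letting $\lambda\to0$ removes the quadratic term from \eqref{surplus}. In case (b), the coarea formula and \eqref{iso b} give
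\[
\int_{U_\tau}|Du|^2dp=\int_0^\tau\!\!\int_{\Omega\cap\{u=s\}}|Du|\,d\Hn\,ds\le C\tau|U_\tau|^{1/3}.
\]
In both cases $1/R>k_*$, so \eqref{iso a} bounds the right side of \eqref{parts} by
\[
C\tau M\|f\|_{C^{0,1}}\big(|U_\tau|+\Hn(U_\tau\cap\partial\Omega)\big)\le C\tau M\|f\|_{C^{0,1}}|U_\tau|^{1/3}.
\]
Insert these estimates in Lemma~\ref{L:variations}(ii), divide by $\tau$, and let $\tau\to0$. We obtain $1-\mu(Z)\le CM\|f\|_{C^{0,1}}|Z|^{1/3}$. Also $\mu(Z)\le\|f\|_\infty|Z|\le C\|f\|_\infty|Z|^{1/3}$. Adding the two inequalities yields \eqref{cubic}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
Write $x=(x_1,x'',x_n)$, where $x''$ is absent if $n=2$. In Example~\ref{E:saddle} take balls of radius $2$, $y_\emptyset=0$ and $F=(x_1^2+x_n^2-|x''|^2)/2$. Then $p=x$. Let
\[
g(x'')=\frac{\sqrt{1+\e^2|x''|^2}-1}{\e},\qquad \Omega=\{|x|<1,\ x_n>g(x'')+x_1^2\}.
\]
The function $g(x'')+x_1^2$ is uniformly convex on bounded sets, so $\Omega$ is $R$-convex for some $R$. The product $e_n$ has
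\[
h_{e_n}=(x_n-g)\big(1+\tfrac\e2(x_n+g)\big)+\tfrac\e2x_1^2,
\]
which on $\Omega$ is positive and comparable to $x_n-g$. Hence $|\Omega\cap\{h_{e_n}\le t\}|\ge t^{3/2}/C$ for $0\le t\le\sup_\Omega h_{e_n}$.

Set $c(0)=0$, $c(e_n)=-M$, and $c=1+\max_{p,y}|h_y(p)|$ elsewhere. This cost satisfies \eqref{cost bound} with $p_0=0$. By Lemma~\ref{L:variations}(i), under an optimal menu almost every agent buys $0$ or $e_n$. With $t=v(e_n)$, the set $Z$ therefore agrees with $\Omega\cap\{h_{e_n}\le t\}$ up to a null set, and the profit is $(M+t)(1-\mu(Z))$. Offering $e_n$ alone at price $0$ earns $M$. It follows that $0\le t\le\sup_\Omega h_{e_n}$ and $M\mu(Z)\le t\le C|Z|^{2/3}$. Thus $|Z|\le CM^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:A3w}]
We first derive a quantitative form of Loeper's maximum principle; estimates of this kind are known \cite{Loeper,GK}. By \eqref{K} and \Aw, the form $A(p,q)$ is non-negative on $q^\perp$. Since $|A|\le C|q|^2$, splitting $\xi$ along $q$ and $q^\perp$ gives $A(p,q)[\xi,\xi]\ge-C|\xi||q\cdot\xi|$.

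Thus for $p,\bar p\in\cl P$, the function $\phi(s)=h_y(\bar p+s(p-\bar p))$ satisfies $\phi''\ge-C|\phi'|$ on $[0,1]$. Once $\phi'$ is positive, $e^{Cs}\phi'$ is non-decreasing. This has two consequences. Each $h_y$ has convex sublevel sets, so $U_0$ and $Z$ are convex. Moreover $\phi'(s)\le e^C[\phi'(1)]_+$, so
\begin{equation}\label{quasi}
h_y(p)-h_y(\bar p)\le C\,[(p-\bar p)\cdot Dh_y(p)]_+ .
\end{equation}

Take $p_0$ from \eqref{zero type}. For $\mu$-almost every $p$ with $u(p)>0$, Lemma~\ref{L:variations}(i) and \eqref{quasi} give
\[
0<u(p)\le-a(p,Du)\le C\,[(p-p_0)\cdot Du]_+ .
\]
The positive part may therefore be omitted. Since $Du=0$ almost everywhere on $Z$, we have $-a(p,Du)\le C(p-p_0)\cdot Du$ for $\mu$-almost every $p$. Lemma~\ref{L:variations}(ii) and \eqref{parts} now give, as $\tau\to0$,
\[
1-\mu(Z)\le C\int_Z\big|\dv\big((p-p_0)f\big)\big|\,dp+C\int_{U_0\cap\partial\Omega}[(p_0-p)\cdot\hat n]_+\,f\,d\Hn .
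\]

Suppose $\mu(Z)=0$. Then $f$, and hence $Df$, vanishes almost everywhere on $Z$, so the first integral is zero. It remains to show that the second is zero too, which gives a contradiction.

If $\Omega=P$ then $p_0\in\cl\Omega$, so $(p_0-p)\cdot\hat n\le0$. Otherwise $\partial\Omega$ has no facets, and there are two cases. If the convex set $U_0$ has empty interior, it lies in a hyperplane, which meets $\partial\Omega$ in an $\Hn$-null set. If $U_0$ has interior, it has positive Lebesgue density at each of its points. The trace of $f$ is its Lebesgue limit from within $\Omega$ at $\Hn$-almost every boundary point \cite[\S5.3]{EG}, so the trace vanishes almost everywhere on $U_0\cap\partial\Omega$.
\end{proof}

To prove Theorem~\ref{T:full} we bound all optimal utilities from below, without computing any of them. Competitors of the form $\max\{u,w\}$, with $w$ the utility of a single product, are familiar from the regularity theory \cite{CLR,MRZ1}. Here $w$ comes from a whole product line. The following lemma is valid in any type coordinates in which $\Omega$ is convex.

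\begin{lemma}[Comparison with a subsolution]\label{L:comparison}
Let $\Omega$ be convex with $C^1$ boundary, $f\in C^1(\cl\Omega)$ positive, and $w\in C^2(\cl\Omega)$ with $Dw(p)\in Y_p\setminus\{0\}$. Write $y_w(p)=y(p,Dw(p))$. Suppose that for some $C^1$ vector field $W$:

{\rm(i)} $w-h_{y_w(p)}$ is convex on $\cl\Omega$ for each $p\in\cl\Omega$;

{\rm(ii)} $a(p,q)\ge a(p,Dw(p))-W(p)\cdot(q-Dw(p))$ for all $p\in\Omega$ and $q\in\cl Y_p$;

{\rm(iii)} $f+\dv(fW)<0$ on $\cl\Omega$;

{\rm(iv)} at each point of $\partial\Omega$, either $w=0$ or $W\cdot\hat n\ge0$.

\noindent Then $u\ge w$ on $\Omega$ for every optimal menu.
\end{lemma}

\begin{proof}
Price each product $y$ in the compact set $y_w(\cl\Omega)$ at $\max_{\cl\Omega}(h_y-w)$. By (i), these offers give exactly the utility $w$ on $\cl\Omega$. Add them to an optimal menu, keeping the lower price where there are two. The result is a menu with utility $u+\phi$ on $\cl\Omega$, where $\phi=(w-u)_+$. By (ii),
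\begin{align*}
0\le L(u+\phi)-L(u)&\le\int_\Omega(\phi-W\cdot D\phi)f\,dp\\
&=\int_\Omega\phi\,\big(f+\dv(fW)\big)\,dp-\int_{\partial\Omega}\phi f\,W\cdot\hat n\,d\Hn .
\end{align*}
Since $u\ge0$, we have $\phi=0$ wherever $w=0$. So the boundary integral is non-negative by (iv), and (iii) forces $\phi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:full}(a)]
We construct a thin lens and a subsolution which is positive inside it and vanishes on its lower face. Translate and rotate the type coordinates so that $p_1=0$ and $q_1:=Dh_{y_1}(0)=\alpha_0e_n$ with $\alpha_0>0$. Write $p=(p',p_n)$ and $A_1=D^2h_{y_1}(0)$.

\emph{Step 1: linearization.} The function $a(0,\cdot)$ has its unique minimum at $q_1$, and $\Gamma:=D_q^2a(0,q_1)>0$. Let $V=-D_qa$. With $J_{ij}=\partial^2h/\partial p_i\partial y_j$,
\[
V(p,q)=J^{-T}\big(D_yh_y(p)-D_yc(y)\big)\big|_{y=y(p,q)} .
\]
Hence $V$ is $C^2$. Since $D_yc(y_1)=D_yh_{y_1}(0)$, we also have $V(p,Dh_{y_1}(p))=p+o(|p|)$. Consequently, if $Dw(0)=q_1$ and $D^2w(0)=A_1+B$, then $W(p):=V(p,Dw(p))$ satisfies
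\begin{equation}\label{DW}
W(0)=0,\qquad DW(0)=I-\Gamma B .
\end{equation}

Put $\ell=\Gamma e_n/\Gamma_{nn}$, and choose the positive definite form
\[
B[\xi,\xi]=\e|\xi-\xi_n\ell|^2+\Lambda\xi_n^2 .
\]
If $\xi_n=0$ then $B\xi=\e(\xi-(\ell\cdot\xi)e_n)$, which is orthogonal to $\ell$. Fix $\e>0$ small and $\Lambda$ large, so that $k_1:=k(p_1,y_1)-\e/\alpha_0>1/R$ and
\begin{equation}\label{B}
\operatorname{tr}(\Gamma B)>n+1;\qquad (\Gamma B\xi)_n=0\ \text{ and }\ |\Gamma B\xi|\le\tfrac12|\xi|\quad\text{when }\xi_n=0 .
\end{equation}

\emph{Step 2: the lens.} Define a quadratic form $g$ on $\R^{n-1}$, a vector $\alpha_1$ and a number $\alpha_2$ by
\[
\tfrac12(A_1+B)[p,p]=-\alpha_0g(p')+(\alpha_1\cdot p')p_n+\alpha_2p_n^2 .
\]
Then $D^2g\ge k_1I$. Fix $T$ with $2TI-D^2g\ge k_1I$. For small $r>0$ set
\begin{gather*}
d=p_n-g(p'),\qquad F_1=-d,\qquad F_2=d-T(r^2-|p'|^2),\\
w=d\,\big(\alpha_0+\alpha_1\cdot p'+\alpha_2d+E(p')+\beta r^2\big),\qquad W=V(\cdot,Dw).
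\end{gather*}
The quadratic form $E$ and the number $\beta$ will be chosen independently of $r$. When $r=0$ we have $Dw(0)=q_1$ and $D^2w(0)=A_1+B$, as in Step 1.

On the closure of the lens $\Omega_r=\{F_1<0,\ F_2<0\}$ we have $|p'|\le r$ and $0\le d\le Tr^2$. For small $r$, the function $w$ is positive in $\Omega_r$ and vanishes on the lower face $\{F_1=0\}$.

Consider $\Theta=W\cdot Dd$ as a $C^2$ function of $(p',d)$, first with $E=0$ and $\beta=0$. By \eqref{DW} and \eqref{B}, both $\Theta$ and $D_{p'}\Theta$ vanish at the origin. So $\Theta=Q(p')+\gamma d+o(r^2)$ on $\cl\Omega_r$, for some quadratic form $Q$ and number $\gamma$. Restoring $E$ and $\beta$ adds $(E+\beta r^2)e_n+O(r^3)$ to $Dw$. It therefore adds $-\Gamma_{nn}(E+\beta r^2)+o(r^2)$ to $\Theta$. Choose
\[
\Gamma_{nn}E=Q+(1-\gamma)T|p'|^2,\qquad \Gamma_{nn}\beta=(\gamma-\tfrac12)T .
\]
Then $\Theta=T(r^2/2-|p'|^2)+o(r^2)$ on the upper face $\{F_2=0\}$. Also $W\cdot(p',0)\ge|p'|^2/2-O(r^3)$ on $\cl\Omega_r$, by \eqref{DW} and \eqref{B}. Hence, for small $r$,
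\begin{equation}\label{flux}
\begin{aligned}
W\cdot DF_2&=\Theta+2T\,W\cdot(p',0)\ge Tr^2/4&&\text{on the upper face},\\
W\cdot DF_1&=-\Theta\ge Tr^2/4&&\text{on the rim }\{F_1=F_2=0\}.
\end{aligned}
\end{equation}

\emph{Step 3: the interior conditions.} As $r\to0$, uniformly for $p,\bar p\in\cl\Omega_r$,
\begin{gather*}
D^2(w-h_{y_w(p)})(\bar p)\to B>0,\\
f_0+\dv(f_0W)\to f_0(0)\big(n+1-\operatorname{tr}(\Gamma B)\big)<0 .
\end{gather*}
This gives (i) and (iii) of Lemma~\ref{L:comparison}.

For (ii), choose a small closed ball about $q_1$ and a number $m>0$ with the following properties for all $p$ near $0$. The ball lies in $Y_p\setminus\{0\}$, the Hessian $D_q^2a(p,\cdot)$ is positive on it, and $a(p,q)>a(0,q_1)+m$ off it. For $q$ in the ball, (ii) follows from convexity. For $q$ outside, it holds once $r$ is small, because $a(p,Dw)\to a(0,q_1)$ and $W\to0$.

\emph{Step 4: rounding the rim.} Let $\psi$ be smooth, even and convex, with $\psi(t)=|t|$ for $|t|\ge1$ and $\psi''>0$ on $(-1,1)$. With $r$ small and fixed, put
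\[
F=\frac{F_1+F_2}2+\sigma\psi\Big(\frac{F_1-F_2}{2\sigma}\Big),\qquad\Omega=\{F<0\}.
\]
The function $F$ is convex and $F\ge\max\{F_1,F_2\}$, with equality where $|F_1-F_2|\ge2\sigma$. Its gradient is a convex combination of $DF_1$ and $DF_2$. For small $\sigma>0$, then, $\Omega$ is a non-empty smooth convex subdomain of $\Omega_r$. The part of $\partial\Omega$ where $|F_1-F_2|\le2\sigma$ approaches the rim as $\sigma\to0$. By \eqref{flux}, $\partial\Omega$ is the union of two compact sets, with
\begin{equation}\label{two pieces}
w=0\ \text{ where }F_1-F_2\ge2\sigma,\qquad W\cdot\hat n>0\ \text{ where }F_1-F_2\le2\sigma .
\end{equation}
This is (iv). Lemma~\ref{L:comparison} gives $u\ge w>0$ in $\Omega$ for every optimal menu.

To estimate the curvature of $\partial\Omega$, note that $DF=(O(r),-\psi')$, so $|DF|\le1+O(r)$. Moreover
\[
D^2F[\xi,\xi]\ge k_1|\xi'|^2+\sigma^{-1}\psi''\,\big(\xi_n+O(r)|\xi'|\big)^2 .
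\]
Where $|\psi'|\le1/2$, we have $\sigma^{-1}\psi''\ge k_1$ for small $\sigma$. Where $|\psi'|\ge1/2$, tangent vectors satisfy $\xi_n=O(r)|\xi'|$. Either way the principal curvatures are at least $k_1-O(r)$, with a constant independent of $\sigma$. This exceeds $1/R$ if $r$ was fixed small enough.

\emph{Step 5: perturbations.} Keep the coordinates $p$ of the unperturbed market. If $\Omega$ is replaced by $\Phi(\Omega)$, replace $w$ by $w\circ\Phi^{-1}$. This function is positive in $\Phi(\Omega)$, vanishes on the image of the first set in \eqref{two pieces}, and is $C^2$-close to $w$. The new Lagrangian is $C^2$-close to $a$ near the ball of Step 3, and the new surplus $h_y(p)-c(y)$ is uniformly close to the old one. So the new field $W$ is $C^1$-close to the old one. All remaining conditions in Steps 3 and 4 were derived from strict inequalities on compact sets, so they persist and Lemma~\ref{L:comparison} still applies. Finally, the coordinates adapted to the perturbed preference are $C^3$-close to $p$, so the curvature bound holds in them too.
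\end{proof}

\begin{proof}[Proof of Theorem \ref{T:full}(b)]
By continuity there are $p_1\in P$ and $y_1\in Y\setminus\{0\}$ with $k(p_1,y_1)>1/R$. Let $q_1=Dh_{y_1}(p_1)$. For small $\delta>0$ put $p_0=p_1-\delta q_1\in P$ and
\[
c(y)=\max_{p\in\cl P}\Big\{h_y(p)-\frac{|p-p_0|^2}{2\delta}\Big\}.
\]
This cost is $b^*$-convex and $c(0)=0$. The expression in braces is uniformly concave in $p$. Its maximizer $p(y)$ lies within $O(\delta)$ of $p_1$ and solves $\delta Dh_y(p)=p-p_0$, so it is $C^2$ in $y$. Since $D_yc=D_yh_y(p)|_{p=p(y)}$, we get $c\in C^3$. Also $p(y_1)=p_1$, so $y_1$ maximizes $h_y(p_1)-c(y)$.

Put $\phi(p,q)=h_{y(p_1,q)}(p)-h_{y(p_1,q)}(p_1)$, so that
\[
a(p_1,q)=\max_p\{\phi(p,q)-|p-p_0|^2/(2\delta)\}.
\]
We have $\phi(p_1,q)=0$ and $\phi_p(p_1,q)=q$. Hence $\phi_{qq}=O(\delta^2)$ and $\phi_{pq}=I+O(\delta)$ at the maximizer, and
\[
D_q^2a(p_1,q)=\phi_{qq}+\phi_{qp}(\delta^{-1}I-\phi_{pp})^{-1}\phi_{pq}=\delta I+O(\delta^2)
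\]
uniformly on $\cl Y_{p_1}$. Fix $\delta$ so that this is positive definite. Then the maximizer $y_1$ is unique and non-degenerate, and $D_q^2a(p,\cdot)>0$ for $p$ near $p_1$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
In (a), sufficiency of $k_*=0$ follows from Theorem~\ref{T:lower}(a), and necessity from Theorem~\ref{T:full}. In (b), sufficiency of \Aw\ is Theorem~\ref{T:A3w}.

Suppose now that $n=2$ and \Aw\ fails. By continuity it fails at a point of $X\times Y$. Take the product at this point as the null product. Then $\cross(p,0)[\xi,\nu]<0$ for some $p\in P$ and orthonormal $\xi,\nu$. By \eqref{K}, $A(p,t\nu)[\xi,\xi]<0$ for small $t>0$. Since $\xi$ spans $\nu^\perp$, this means $k_*>0$. Theorem~\ref{T:full} then supplies a regular population and a $b^*$-convex cost without exclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:kink}]
The maps in \Bone\ are $C^2$-small perturbations of the identity on a ball, so \Bzero--\Btwo\ hold. Here $p=x$ and $h_y(x)=b(x,y)$. With $q=D_xb(x,y)$ we have $q_n=y_n$ and
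\begin{equation}\label{difference}
b(x,y)-b(z,y)=(x-z)\cdot q+\tfrac\e2q_n^2|x'-z'|^2 .
\end{equation}
Let $N=1/(n+3)$ and $\theta=N/(1+N)$. Define
\begin{gather*}
c(y)=\max_{|z'|\le1,\ |z_n|\le1}\Big\{b(z,y)-|z_n|-\tfrac{\e\theta}2(1-|z'|^2)\Big\},\\
f(x)=\big(g(x')-|x_n|\big)_+,\qquad g(x')=\tfrac{\e N}4|x'|^2(1-2|x'|)_+ .
\end{gather*}
The cost is $b^*$-convex with $c(0)=0$. We omit the constant normalizing $f$, which does not affect optimality.

Offer the products $(\e z',\pm1)$, $|z'|\le2$, at the prices $\e|z'|^2/2$. They give agent $x$ the utilities $\pm x_n-\e|x'-z'|^2/2$, so this menu has utility $u_*=|x_n|$. We compare it with an arbitrary menu.

By \eqref{difference},
\[
-a(x,q)=x_nq_n-(|q_n|-1)_++\min_{|z'|\le1}\Big\{(x'-z')\cdot q'+\tfrac\e2q_n^2|x'-z'|^2+\tfrac{\e\theta}2(1-|z'|^2)\Big\}.
\]
On the support of $f$ we may test with $z'=(1+N)x'$, which is the minimizer when $q=\pm e_n$. Put $W=-N(x',2x_n)$ and $m=\e N^2|x'|^2/2$. We obtain
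\[
-a(x,q)\le W\cdot q+\big[(1+2N)x_nq_n-(|q_n|-1)_++mq_n^2\big]+\tfrac{\e\theta}2\big(1-(1+N)^2|x'|^2\big),
\]
with equality at $q=Du_*$. For small $\e$ we have $(1+2N)|x_n|+3m\le1$ on the support of $f$. Since $|q_n|\le2$, the square bracket is then at most $(1+2N)|x_n|+m-m(1-|q_n|)_+$, again with equality at $q=Du_*$. Thus
\[
a(x,q)-a(x,Du_*)\ge-W\cdot(q-Du_*)+m(1-|q_n|)_+ .
\]
Integrating by parts, the utility $u$ of any menu satisfies
\begin{equation}\label{calibration}
L(u)-L(u_*)\ge\int\rho\,(u-u_*)\,dx+\int m\,(1-|\partial_nu|)_+f\,dx,\qquad\rho:=f+\dv(fW).
\end{equation}
On $\{f>0\}$ we compute
\[
\rho=\big(1-N(n+3)\big)f+N(2g-x'\cdot Dg)=m|x'| .
\]
There $\rho$ is independent of $x_n$ and lies between $0$ and $m/2$. It vanishes almost everywhere else.

Because $b$ is linear in $x_n$, the function $u$ is convex and non-negative on each vertical line. Hence $u(x',t)+u(x',-t)\ge\int_{-t}^t|\partial_nu|\,dx_n$. Integrating over $0<t<g(x')$ gives
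\[
\int_{-g}^g(u_*-u)\,dx_n\le\int_0^g\!\!\int_{-t}^t(1-|\partial_nu|)\,dx_n\,dt\le\int_{-g}^g(1-|\partial_nu|)_+f\,dx_n .
\]
With \eqref{calibration}, this yields
\[
L(u)-L(u_*)\ge\tfrac12\int m\,(1-|\partial_nu|)_+f\,dx .
\]
So $u_*$ is optimal, and every optimal utility has $|\partial_nu|\ge1$ at $\mu$-almost every point. Since $Du=0$ almost everywhere on $Z$, we conclude $\mu(Z)=0$.
\end{proof}

\appendix
\section{A reverse isoperimetric inequality}

Here we show that a sublevel set of a utility cannot have much area without having some volume. The idea is that at a point where such a set is thin, two of its bounding walls nearly touch. If they cross transversally, or bend towards each other in even one direction, the set must end nearby. The menu need not be optimal.

\begin{proposition}
Assume \Bzero--\Btwo. Let $\Omega\subset P$ be $R$-convex, let $u$ be the utility of a menu $v$, and let $U=\{p\in\cl\Omega\mid u\le\tau\}$ with $\tau>0$. If $1/R>k_*$, then
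\begin{equation}\label{iso a}
\Hn(U\cap\partial\Omega)\le C|U|^{1/3}.
\end{equation}
If \Dir\ holds, then also
\begin{equation}\label{iso b}
\int_{\Omega\cap\{u=\tau\}}|Du|\,d\Hn\le C|U|^{1/3},
\end{equation}
where the integral is over the points at which $u$ is differentiable. The constant depends only on $b$, $y_\emptyset$ and $R$.
\end{proposition}

\begin{proof}
A \emph{wall} is a function $H$ of one of the following two kinds, carrying a weight $\omega$:
\begin{align*}
H&=\frac{h_y-v(y)-\tau}{|y|},&\omega&=|y|,&&\text{where }y\ne0\text{ and }v(y)<\infty;\\
H&=\frac{|\cdot-o|^2-R^2}{2R},&\omega&=1,&&\text{where }\Omega\subset B_R(o).
\end{align*}
We call these product walls and spherical walls. Every wall is non-positive on $U$. At each point outside $U$ some wall is positive, and it may be taken spherical if the point lies outside $\cl\Omega$. By Lemma~\ref{L:estimates},
\begin{equation}\label{walls}
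C^{-1}\le|DH|\le C,\qquad|D^2H|\le C\omega,\qquad|D^2H(p)-D^2H(\bar p)|\le\varpi(|p-\bar p|)\,\omega .
\end{equation}
For spherical walls the gradient bound holds within distance $R/2$ of the sphere, which is the only place we use it.

For \eqref{iso a}, let $\Sigma=U\cap\partial\Omega$. Each $p\in\Sigma$ has a spherical wall vanishing at $p$. For \eqref{iso b}, let $\Sigma$ be the domain of integration. The product chosen by $p\in\Sigma$ gives a wall vanishing at $p$, with weight comparable to $|Du(p)|$. In either case denote this wall by $H_p$, its weight by $\omega(p)$, and its unit gradient at $p$ by $\nu(p)$. We must prove $\int_\Sigma\omega\,d\Hn\le C|U|^{1/3}$.

\emph{Step 1: nearly opposite walls.} We claim there are $\kappa,\theta\in(0,1)$ with the following property. Let $H,H'$ be walls with weights $\omega,\omega'$, whose unit gradients $\nu,\nu'$ at $p\in\cl\Omega$ satisfy $|\nu+\nu'|\le\theta$. Assume one of them is spherical, or that \Dir\ holds. Then some unit vector $\xi_0$, orthogonal to $\nu$ or to $\nu'$, satisfies
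\begin{equation}\label{pair}
\Big(\frac{D^2H}{|DH|}+\frac{D^2H'}{|DH'|}\Big)(p)[\xi_0,\xi_0]\ge\kappa(\omega+\omega').
\end{equation}

A spherical wall contributes at least $1/R$ in every direction. The other wall contributes at least $-k_*$ in some direction orthogonal to its gradient. Since $1/R>k_*$ and weights are bounded, this settles the first case.

For two product walls, let the marginal utilities of the products be $t\nu$ and $s\nu'$, so that $t+s$ is comparable to $\omega+\omega'$. By \eqref{K}, the form in \eqref{pair} divided by $t+s$ is
\begin{equation}\label{mean}
\frac{tK(p,\nu,t)+sK(p,\nu',s)}{t+s}.
\end{equation}
Suppose the claim fails. Then along some sequence $\nu+\nu'\to0$, while the largest eigenvalue of \eqref{mean} on $\nu^\perp$ has non-positive upper limit. Pass to a subsequence along which $p,\nu,s,t$ converge, and denote the limits by the same letters.

If $s+t>0$, the limit of \eqref{mean} is the second divided difference of $\lambda\mapsto A(p,\lambda\nu)$ at the nodes $-s,0,t$. By the Hermite--Genocchi formula this is the form in \eqref{average}. If $s=t=0$, the limit is $K(p,\pm\nu,0)=\frac12\cross(p,0)[\cdot,\nu]$, which is again the form in \eqref{average}. In both cases the limit is non-positive on $\nu^\perp$, contradicting \Dir.

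The claim remains true, with the same $\kappa$, when $\theta$ is decreased. Below we take $\theta$ small compared with $\kappa$, then $\eta$ small compared with $\theta$, and then $t_0$ small compared with $\eta$ and $R$.

\emph{Step 2: Lipschitz pieces.} Split $\Sigma$ into a bounded number of sets $G$, each of diameter at most $\eta$, and each with all its normals $\nu(p)$ within $\eta$ of one unit vector $e$. For $p,\bar p\in G$, the inequalities $H_p(\bar p)\le0$ and $H_{\bar p}(p)\le0$ give
\[
|e\cdot(\bar p-p)|\le C\eta|\bar p-p| .
\]
So $\cl G\subset U$ is a $C\eta$-Lipschitz graph over its orthogonal projection $G^\flat\subset e^\perp$. Write $p^\flat$ for the projection of $p$.

Let $0<t\le t_0$. Call $p\in\cl G$ \emph{thick} if the segment $[p-te,p]$ lies in $U$. The thick points form a compact set, and by Fubini's theorem its area is at most $2|U|/t$.

\emph{Step 3: the other points are near an edge.} Fix a finite $\eta$-net $\Xi=-\Xi$ in the unit sphere of $e^\perp$. For $p\in\cl G$ and $\xi\in\Xi$ put
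\[
d_\xi(p)=\max\{\alpha\ge0\mid p^\flat+\alpha\xi\in G^\flat\}.
\]
We claim that if $p\in G$ is not thick, then
\begin{equation}\label{edge}
\omega(p)\,d_\xi(p)^2\le Ct\qquad\text{for some }\xi\in\Xi .
\end{equation}

Write $H=H_p$ and $\nu=\nu(p)$. Some wall $H'$ is positive at a point of $[p-te,p]$, whereas $H'(p)\le0$. By \eqref{walls}, its value and its unit gradient $\nu'$ at $p$ satisfy
\[
H'(p)\ge-Ct,\qquad\nu'\cdot e\le Ct .
\]
Given $\xi$, let $\alpha=d_\xi(p)\le\eta$, and let $\bar p\in\cl G$ lie over $p^\flat+\alpha\xi$. Then $\bar p-p=\alpha\xi+O(\eta\alpha)e$.

Suppose first that $|\nu+\nu'|>\theta$. Then $|e+\nu'|\ge\theta-\eta$ and $\nu'\cdot e\le Ct$, so the component of $\nu'$ in $e^\perp$ has length at least $\theta/3$. Choose $\xi\in\Xi$ with $\nu'\cdot\xi\ge\theta/4$. Taylor's formula gives
\[
0\ge\frac{H'(\bar p)}{|DH'(p)|}\ge-Ct+\Big(\frac\theta4-C\eta\Big)\alpha .
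\]
Thus $\alpha\le Ct/\theta$, which implies \eqref{edge}.

Suppose next that $|\nu+\nu'|\le\theta$. Then
\[
\Psi:=\frac{H}{DH(p)\cdot e}-\frac{H'}{DH'(p)\cdot e}
\]
is a positive combination of the two walls. Hence $\Psi\le0$ on $U$, while $\Psi(p)\ge-Ct$ and $D\Psi(p)\cdot e=0$. On the segment $[p,\bar p]$, the Hessian $D^2\Psi$ has norm at most $C(\omega+\omega')$. It differs there from the form in \eqref{pair} by at most $C(\theta+\varpi(\eta))(\omega+\omega')$. Choose $\xi\in\Xi$ within $C\theta$ of $\pm\xi_0$, with the sign such that $D\Psi(p)\cdot\xi\ge0$. Then $D\Psi(p)\cdot(\bar p-p)\ge0$, and Taylor's formula gives
\[
0\ge\Psi(\bar p)\ge-Ct+\frac\kappa4(\omega+\omega')\alpha^2 .
\]
This proves \eqref{edge}.

\emph{Step 4: summation.} By \eqref{edge}, at every point of $G$,
\[
\omega\le C\,\mathbf 1_{\rm thick}+C\sum_{\xi\in\Xi}\min\{1,\,t/d_\xi^2\}.
\]
The right side is a Borel function on $\cl G$, so measurability of the pieces $G$ is not needed. On each line in $e^\perp$ parallel to $\xi$, the function $d_\xi$ is the distance to the last point of $G^\flat$ on that line. Since $\int_0^\infty\min\{1,t/\alpha^2\}\,d\alpha=2\sqrt t$, Fubini's theorem and summation over the pieces give
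\[
\int_\Sigma\omega\,d\Hn\le C\Big(\frac{|U|}t+\sqrt t\Big)\qquad\text{for }0<t\le t_0 .
\]
Take $t=t_0(|U|/|P|)^{2/3}$, or let $t\to0$ if $|U|=0$.
\end{proof}

\end{document}
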